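# A SHORT PROOF OF THE RATIO FORMULA FOR DIRECTIONAL DERIVATIVES IN REGENERATIVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

A theorem of Homem-de-Mello (2001) expresses the directional derivative of a steady-state mean as the expected cycle sum of pathwise derivatives divided by the mean cycle length. Its proof constructs regeneration epochs shared by all nearby parameter values. We give a proof that needs no such construction. It applies to regenerative families that are Markov jointly in the parameter and that restart, with high probability, at the epochs of the nominal process. The sample functions are directionally differentiable. They are either convex, or Lipschitz on a nonrandom neighborhood with constants whose time-averaged means are bounded. This Lipschitz condition follows from the bounds used in the original proof, and two examples show that the weaker condition printed there is not sufficient.

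*Key words.* Directional derivatives, regenerative processes, perturbation analysis, coupling inequality.

**1. Introduction.** Let $\{X_n(\theta)\}$ be a stochastic process with parameter $\theta\in\mathbb R^m$ and steady-state mean $x_\infty(\theta)$. Perturbation analysis estimates the sensitivity of $x_\infty$ at a point $\theta_0$ by averaging derivatives along one simulated path. For a regenerative process with cycle length $\tau_1$, the method rests on the identity

$$x_\infty'(\theta_0;d)=\frac{\mathbb E\big[\sum_{n<\tau_1}X_n'(\theta_0;d)\big]}{\mathbb E\tau_1},\qquad d\in\mathbb R^m. \tag{1.1}$$

The obstacle to proving (1.1) is that the regeneration epochs move when $\theta$ does.

For differentiable systems the question was studied by Heidelberger et al. (1988) and by Glasserman (1993), who gave conditions under which the derivatives regenerate together with the process. Hu (1992) and Robinson (1995) used convexity, and Flynn (2016) used contraction. Dong, Light and Tong (2026) treat a smooth multiserver queueing model through uniform convergence of derivatives. However, Shapiro and Wardi (1994) showed that $x_\infty$ can fail to be differentiable even for a simple queue. The general nonsmooth form (1.1) is Theorem 4.1 of Homem-de-Mello (2001), cited below as HdM.

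The only proof of that theorem known to us is the original one. It enlarges the probability space with splitting variables and uses them to select epochs at which all nearby processes regenerate. It then controls the resulting longer cycles by Wald's identity, transfers the integrability assumptions to them, differentiates, and returns to the original cycles by a further limit.

Here we keep the original cycles throughout. The coupling inequality shows that, near $\theta_0$, every cycle has almost the same law as the first. Hence the truncated error between difference quotient and derivative is small on average, uniformly in the time horizon. Removing the truncation proves the theorem. The convex and Lipschitz cases share one argument, and independence of the cycles is not needed for (1.1).

The theorem and its restart assumption are due to HdM, as is the idea of deriving regeneration of directional derivatives from their local nature. The coupling inequality (see Thorisson 2000) and truncation are standard tools. Our contribution is their use in place of common regeneration epochs.

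Two hypotheses of HdM have to be made precise, and we take both in the sense in which its proofs use them. The Markov property holds jointly in $\theta$. The Lipschitz bound holds on a nonrandom neighborhood and is controlled beyond the first cycle; without either of these two requirements, (1.1) can fail.

Section 2 states the assumptions and relates them to those of HdM. Section 3 compares the cycles, and §4 proves the theorem. Section 5 gives examples concerning the two hypotheses just mentioned, and §6 concludes.

**2. Background and assumptions.** Write $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. For a sequence $Y=\{Y_n\}_{n\ge0}$ of random variables, put

$$\bar{\mathbb E}_N[Y]=\frac1N\sum_{n<N}\mathbb EY_n .$$

Let $0=\xi_0<\xi_1<\cdots$ be integer random times with spacings $\tau_k=\xi_k-\xi_{k-1}$. A process $Y$ is *regenerative* at these epochs if, for every $k\ge0$, the sequence $(\tau_{k+1},\tau_{k+2},\dots;Y_{\xi_k},Y_{\xi_k+1},\dots)$ is independent of $\xi_1,\dots,\xi_k$ and has a law that does not depend on $k$. If $\mathbb E\tau_1<\infty$, then for every measurable $f\ge0$,

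$$\lim_{N\to\infty}\bar{\mathbb E}_N[f(Y)]=\frac{\mathbb E\big[\sum_{n<\tau_1}f(Y_n)\big]}{\mathbb E\tau_1}=:\mathbb Ef(Y_\infty)\in[0,\infty]. \tag{2.1}$$

This defines the steady state $Y_\infty$ in the time-average sense, as in HdM. The formula extends to signed $f$ when $\mathbb E|f(Y_\infty)|<\infty$.

Formula (2.1) is classical (see Wolff 1989). To verify it, let $u(n)=\mathbb E\,\#\{k\ge0:\xi_k<n\}$ and note that

$$\bar{\mathbb E}_N[f(Y)]=\sum_{j<N}\mathbb E[f(Y_j);\tau_1>j]\,\frac{u(N-j)}N .$$

Each weight $u(N-j)/N$ is at most one and tends to $1/\mathbb E\tau_1$ by the elementary renewal theorem. Now apply dominated convergence, or Fatou's lemma if the right side of (2.1) is infinite.

Give $\mathbb R^m$ the $\ell^1$ norm. A *ball* always means an open ball centered at $\theta_0$. The problem is local, so we take the parameter set $\Theta$ to be a ball, as small as we please. Let $X_0,X_1,\dots$ be real random functions on $\Theta$. For a ball $V\subset\Theta$, the restriction $X_n|_V$ is a random element of $\mathbb R^V$ with the product $\sigma$-field. Labels beginning with A or B refer to the assumptions of HdM.

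ASSUMPTION C1. For each $\theta\in\Theta$, the process $\{X_n(\theta)\}$ is regenerative, at epochs that may depend on $\theta$, with finite mean cycle length and $\mathbb E|X_\infty(\theta)|<\infty$.

This is part of the setting of §4 of HdM, and it makes $x_\infty(\theta)=\mathbb EX_\infty(\theta)$ well defined. From now on $\xi_k$ and $\tau_k$ are the epochs and spacings for $\theta_0$, and

$$Z_k^V=\big(\tau_{k+1},\tau_{k+2},\dots;\ X_{\xi_k}|_V,\ X_{\xi_k+1}|_V,\dots\big).$$

ASSUMPTION C2. For each ball $V\subset\Theta$ and each measurable $[0,1]$-valued functional $\Phi$, there is a measurable $h:\mathbb R^V\to[0,1]$ such that

$$\mathbb E\big[\Phi(Z_k^V)\,\big|\,\xi_1,\dots,\xi_k,\ X_{\xi_k}|_V\big]=h(X_{\xi_k}|_V)\qquad\text{for all }k\ge0 .$$

This is the Markov assumption A1 in the form used in the proofs of Theorems 3.1 and 4.1 of HdM: at the epochs, and jointly in $\theta$ (see Example 3 in §5). It holds for any recursion $X_{n+1}(\theta)=\varphi(X_n(\theta),U_{n+1},\theta)$ with iid inputs independent of $X_0$, when the epochs come from repeating a stopping rule based on the nominal path and the inputs.

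ASSUMPTION C3. There are identically distributed random functions $G_0,G_1,\dots$, with $G_k$ independent of $\xi_1,\dots,\xi_k$, such that for every $\delta>0$ some ball $V_\delta\subset\Theta$ satisfies

$$P\big(X_{\xi_k}|_{V_\delta}=G_k|_{V_\delta}\big)\ge1-\delta\qquad\text{for all }k\ge0 .$$

Outer probability suffices here, since we only use measurable events containing the displayed one.

Assumption C3 follows from A2 and A3. Indeed, A2 provides identically distributed functions $F_n$, independent of the epochs, such that $X_{\xi_k}=F_{\xi_k}$ on a random neighborhood of $\theta_0$. Take $G_k=F_{\xi_k}$. For $k\ge1$ the displayed inequality is A3. For $k=0$ it holds after shrinking $V_\delta$, because the events $\{X_0|_V=F_0|_V\}$ increase to an event of probability one as $V$ shrinks.

Let $H$ be the separable Banach space of continuous positively homogeneous functions on $\mathbb R^m$, with norm $\|g\|=\max_{\|d\|=1}|g(d)|$. This norm is a countable supremum, so the evaluations generate the Borel sets of $H$. An $H$-valued random variable with integrable norm has a Bochner expectation in $H$, which commutes with evaluation at each $d$ (Diestel and Uhl 1977, Chapter II).

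A function $f$ is *directionally differentiable* at $\theta_0$ if $f'(\theta_0;d)=\lim_{t\downarrow0}[f(\theta_0+td)-f(\theta_0)]/t$ exists for every $d$ and $f'(\theta_0;\cdot)\in H$.

ASSUMPTION C4. With probability one, each $X_n$ is directionally differentiable at $\theta_0$.

This is B1. We abbreviate $X_n'(\theta_0;\cdot)$ to $X_n'$.

ASSUMPTION C5. Either each $X_n$ is convex with probability one, or there are random variables $M_n$ such that, with probability one,

$$|X_n(\theta)-X_n(\theta_0)|\le M_n\|\theta-\theta_0\|\qquad\text{for all }\theta\in\Theta, \tag{2.2}$$

and

$$\liminf_{N\to\infty}\bar{\mathbb E}_N[M]<\infty. \tag{2.3}$$

The convex alternative is the same as in B4. In the Lipschitz case, the proof in HdM uses Lipschitz constants on a nonrandom ball $V$, together with integrability of their sum over a regeneration cycle of $\{X_n|_V\}$. These bounds imply C5: take for $M_n$ the least Lipschitz constant of $X_n|_V$ and apply (2.1).

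Condition (2.3) also holds if $\sup_n\mathbb EM_n<\infty$. Since $\xi_N\ge N$, it holds as well if the sums $\sum_{\xi_k\le n<\xi_{k+1}}M_n$ have bounded means. We make no separate integrability assumption on $X_n'$.

LEMMA 2.1. *Under* C1, *convexity implies* (2.2) *and* (2.3) *on a smaller ball.*

PROOF. Choose $r>0$ so that the $2m$ points $v=\theta_0\pm re_i$ lie in $\Theta$, and set

$$M_n=r^{-1}\max_v|X_n(v)-X_n(\theta_0)|.$$

Then (2.3) follows from C1 and (2.1). If $\|w\|\le r$, then $\theta_0+w$ is a convex combination of $\theta_0$ and the points $v$, the latter having total weight $\|w\|/r$. The same holds for $\theta_0-w$. Hence

$$-M_n\|w\|\le X_n(\theta_0)-X_n(\theta_0-w)\le X_n(\theta_0+w)-X_n(\theta_0)\le M_n\|w\|.\qquad\square$$

**3. Local comparison of cycles.** Assumptions C1–C4 are in force in this section. The Markov and restart assumptions enter only through the following coupling inequality.

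LEMMA 3.1. *Let $V=V_\delta$, let $\Phi$ be measurable with values in $[0,1]$, and let $B\in\sigma(\xi_1,\dots,\xi_k)$. Then*

$$\big|\mathbb E[\Phi(Z_k^V);B]-P(B)\,\mathbb E\Phi(Z_0^V)\big|\le2\delta .$$

PROOF. By C2, $\mathbb E[\Phi(Z_k^V);B]=\mathbb E[h(X_{\xi_k}|_V);B]$. By C3, this is within $\delta$ of $\mathbb E[h(G_k|_V);B]=P(B)\,\mathbb Eh(G_0|_V)$. The case $k=0$, $B=\Omega$ shows that $\mathbb Eh(G_0|_V)$ is within $\delta$ of $\mathbb E\Phi(Z_0^V)$. $\square$

A first consequence is the regeneration result in Theorem 3.1 of HdM.

COROLLARY 3.1. *The process $\{(X_n(\theta_0),X_n')\}$ regenerates at the epochs $\xi_k$.*

PROOF. Values and derivatives at $\theta_0$ can be computed from the restriction to any ball. So a measurable $[0,1]$-valued functional of this process and its spacings from time $\xi_k$ on is a functional of $Z_k^{V_\delta}$ for every $\delta$. Let $\delta\downarrow0$ in Lemma 3.1. $\square$

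For a fixed direction $d$ and small $t>0$, define the remainder

$$R_n(t)=\left|\frac{X_n(\theta_0+td)-X_n(\theta_0)}t-X_n'(d)\right| .$$

By C4, $R_n(t)\to0$ almost surely for each $n$. The next lemma supplies the uniformity in time.

LEMMA 3.2. *For every $c>0$, we have $\sup_N\bar{\mathbb E}_N[R(t)\wedge c]\to0$ as $t\downarrow0$.*

PROOF. The first $N$ time points lie in the first $N$ cycles. Cutting each cycle after $L$ steps gives

$$\sum_{n<N}\big(R_n(t)\wedge c\big)\le\sum_{k<N}\Big[c\,(\tau_{k+1}-L)^++\sum_{j<L}\big(R_{\xi_k+j}(t)\wedge c\big)\Big].$$

Once $\theta_0+td\in V_\delta$, the inner sum is a functional of $Z_k^{V_\delta}$ with values in $[0,cL]$. Lemma 3.1 with $B=\Omega$ therefore yields, for all $N$,

$$\bar{\mathbb E}_N[R(t)\wedge c]\le c\,\mathbb E(\tau_1-L)^++\sum_{j<L}\mathbb E[R_j(t)\wedge c]+2cL\delta. \tag{3.1}$$

The middle term tends to zero as $t\downarrow0$, by bounded convergence. Then let $\delta\downarrow0$, and finally $L\to\infty$. $\square$

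**4. Obtaining the ratio formula.** We can now prove the theorem of HdM.

THEOREM 4.1. *Suppose that Assumptions* C1–C5 *hold. Then the steady state $\phi$ of $\{X_n'\}$ is Bochner integrable, $x_\infty$ is directionally differentiable at $\theta_0$, and*

$$x_\infty'(\theta_0;\cdot)=\mathbb E\phi=\frac{\mathbb E\big[\sum_{n<\tau_1}X_n'(\theta_0;\cdot)\big]}{\mathbb E\tau_1}. \tag{4.1}$$

PROOF. By Lemma 2.1 we may assume (2.2) and (2.3). Since $\|X_n'\|\le M_n$, Corollary 3.1 and (2.1) give

$$\mathbb E\|\phi\|=\frac{\mathbb E\big[\sum_{n<\tau_1}\|X_n'\|\big]}{\mathbb E\tau_1}\le\liminf_N\bar{\mathbb E}_N[M]<\infty .$$

Thus both Bochner expectations in (4.1) exist in $H$, and the second equality is (2.1) applied at each $d$.

For the first equality, homogeneity lets us take $\|d\|=1/2$, so that $R_n(t)\le M_n$. Applying (2.1) separately to $\{X_n(\theta_0+td)\}$, $\{X_n(\theta_0)\}$ and $\{X_n'(d)\}$, we get

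$$\left|\frac{x_\infty(\theta_0+td)-x_\infty(\theta_0)}t-\mathbb E\phi(d)\right|\le\liminf_N\bar{\mathbb E}_N[R(t)]=:e(t). \tag{4.2}$$

It remains to show that $e(t)\to0$.

By (2.3) and a diagonal argument, there is a subsequence of $N$ along which $\bar{\mathbb E}_N[M]$ is bounded and $\bar{\mathbb E}_N[M\wedge c]$ converges, say to $\mu_c$, for every positive integer $c$. The numbers $\mu_c$ increase to a finite limit $\mu$. For integers $b>c$, the function $x\mapsto x\wedge b-x\wedge c$ is nondecreasing, so

$$R_n(t)\le R_n(t)\wedge c+(M_n\wedge b-M_n\wedge c)+(R_n(t)-b)^+ .$$

Averaging along the subsequence gives

$$e(t)\le\sup_N\bar{\mathbb E}_N[R(t)\wedge c]+(\mu-\mu_c)+\limsup_N\bar{\mathbb E}_N[(R(t)-b)^+]. \tag{4.3}$$

For fixed $t$, the remainder $R_n(t)$ is at most the sum of

$$Y_n^1=|X_n(\theta_0+td)|/t,\qquad Y_n^2=|X_n(\theta_0)|/t,\qquad Y_n^3=|X_n'(d)|.$$

Each of these processes is regenerative with an integrable steady state. By (2.1), the last term of (4.3) is at most $\sum_{i=1}^3\mathbb E(Y_\infty^i-b/3)^+$, which vanishes as $b\to\infty$. Lemma 3.2 then gives $\limsup_{t\downarrow0}e(t)\le\mu-\mu_c$. Let $c\to\infty$. $\square$

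REMARKS. (i) The diagonal choice of the $\mu_c$ is a familiar device from proofs of the biting lemma (Brooks and Chacon 1980). It spares us from assuming that the $M_n$ are uniformly integrable.

(ii) If regeneration of $\{X_n'\}$ is assumed, as it is in §4 of HdM, then C2 is needed only for the functionals in Lemma 3.2. These do not involve the spacings, so the ordinary strong Markov property of $\{X_n|_V\}$ at the epochs is enough.

(iii) Like HdM, we have stated the theorem for a scalar process. For a vector process, impose C1–C3 on the whole vector. The same proof applies to every coordinate that satisfies C4 and C5.

The estimate $e(t)\to0$ also gives the consistency result in Corollary 4.1 of HdM.

COROLLARY 4.1. *Assume* C1–C5, *and suppose that $N^{-1}\sum_{n<N}X_n(\theta)\to x_\infty(\theta)$ almost surely for each $\theta\in\Theta$. Then, for each $d$,*

$$\frac1N\sum_{n<N}X_n'(\theta_0;d)\to x_\infty'(\theta_0;d)\qquad\text{almost surely}.$$

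*In particular, this holds along $N=\xi_1,\xi_2,\dots$, which gives the regenerative ratio estimator.*

PROOF. Take $\|d\|=1/2$. The cycle sums of $X_n'(d)$ and of $|X_n'(d)|$ form stationary integrable sequences. By the ergodic theorem, the averages of the former converge, and the $k$th term of the latter is $o(k)$. Since $\xi_k/k\to\mathbb E\tau_1$, the time averages of $X_n'(d)$ converge almost surely to some random variable $W$. Fatou's lemma gives

$$\mathbb E\left|\frac{x_\infty(\theta_0+td)-x_\infty(\theta_0)}t-W\right|\le e(t).$$

Letting $t\downarrow0$ identifies $W$. $\square$

The extra hypothesis follows from A4, which says that the parts of $\{X_n(\theta)\}$ before and after each epoch are independent. Indeed, the same ergodic argument shows that the time averages of $X_n(\theta)$ have an almost sure limit with mean $x_\infty(\theta)$. Under A4 this limit is independent of $X_0(\theta),\dots,X_{k-1}(\theta)$ for every $k$, so it is constant.

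Section 4 of HdM opens by supposing that all nearby processes regenerate at the same epochs, although its subsequent discussion lets the cycle length depend on $\theta$. If that supposition is taken literally, neither C2 nor C3 is needed, and a bound on the first cycle suffices.

PROPOSITION 4.1. *Assume* C1 *and* C4, *and suppose that $\{X_n'\}$ and all the processes $\{X_n(\theta)\}$ regenerate at the epochs $\xi_k$. If the $X_n$ are convex, or satisfy* (2.2) *with $\mathbb E\sum_{n<\tau_1}M_n<\infty$, then the conclusions of Theorem* 4.1 *hold.*

PROOF. In the convex case, the constants of Lemma 2.1 have an integrable cycle sum by (2.1). So in both cases $\sum_{n<\tau_1}M_n$ is integrable, and it dominates $\sum_{n<\tau_1}\|X_n'\|$. By (2.1),

$$\frac{x_\infty(\theta_0+td)-x_\infty(\theta_0)}t=\frac1{\mathbb E\tau_1}\,\mathbb E\sum_{n<\tau_1}\frac{X_n(\theta_0+td)-X_n(\theta_0)}t ,$$

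and dominated convergence applies. $\square$

**5. Examples.** As printed, B4 allows the Lipschitz bound to hold on a random neighborhood and requires integrability over the first cycle only. Also, A1 is worded for each $\theta$ separately. The following examples explain why C5 and C2 are stated as they are. In all of them $\Theta=(-1,1)$ and $\theta_0=0$.

(1) *A random Lipschitz neighborhood.* Let the $U_n$ be iid uniform on $(0,1)$, let $g(s)=(s-1)^+\wedge1$, and put $X_n(\theta)=g(\theta/U_n)$. These functions are iid, so all the regeneration assumptions of HdM hold with $\xi_k=k$ and $F_n=X_n$. Each $X_n$ is bounded and vanishes on $(-U_n,U_n)$. Hence $X_n'=0$, and $X_n$ has Lipschitz constant zero on that random neighborhood. Yet for $\theta>0$,

$$x_\infty(\theta)=\frac\theta2+\int_{\theta/2}^{\theta}\Big(\frac\theta u-1\Big)\,du=\theta\log2 .$$

So $x_\infty'(0;1)=\log2$, while the right side of (1.1) is zero.

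(2) *A bound on the first cycle only.* In the preceding example, replace $X_0$ by the zero function. Each process $\{X_n(\theta)\}$ regenerates at its visits to zero, so $\xi_k=k$. Assumptions C1–C4 hold, with $G_k=0$ and $V_\delta=(-\delta,\delta)$ for $\delta<1$, and so does A4. The constants $M_0=0$ and $M_n=1/U_n$, $n\ge1$, are Lipschitz constants on all of $\Theta$, and $\sum_{n<\tau_1}M_n=0$. The steady-state mean has not changed, so (1.1) fails again. Thus, when the epochs depend on $\theta$, later cycles must be controlled too.

(3) *A Markov property for each parameter value separately.* We adapt the example in §3 of HdM. Let the $\varepsilon_k$ be independent fair signs, and set $X_{2k}=0$ and

$$X_{2k+1}(\theta)=\begin{cases}1+(\varepsilon_k\theta)^+, & k\text{ even},\\ 1+|\theta|\,\varepsilon_k^+, & k\text{ odd}.\end{cases}$$

For each $\theta$ this is a homogeneous Markov chain that regenerates at $\xi_k=2k$, and A2 and A3 hold with $F_n=0$. But $X_{2k+1}'$ is the zero function with probability $0$ for even $k$ and with probability $1/2$ for odd $k$. So the derivatives do not regenerate at these epochs. A joint form of the Markov property is therefore already needed for Theorem 3.1 of HdM.

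**6. Concluding remarks.** Under C1–C5, the ratio formula comes down to two inequalities. Inequality (3.1) makes the convergence of difference quotients uniform over time averages, and (4.3) removes the truncation. The epochs of the perturbed processes serve only to guarantee their steady states through (2.1), and are never compared with the epochs at $\theta_0$. We make no claim about families that are Markov only for each $\theta$ separately and whose epochs vary with $\theta$.
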